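# Sharp Adversarial Generalization Rates for an ADMM Unfolding Network

Claude

*Autonomous unpublished manuscript*

## Abstract

ADMM-DAD is an unfolding network for compressed sensing whose $L$ layers share a learned $N\times n$ sparsifier. Kouni (2025) stated an adversarial generalization bound of order $\sqrt{NnL/s}$ for $s$ samples, with the fast gradient sign method (FGSM) standing in for the worst-case attack. We treat the worst-case attack itself, under fewer assumptions, and obtain the rate $\sqrt{Nn\log L/s}$. We also obtain the rate $\widetilde O(nL^3/\sqrt s)$, which does not depend on the overcompleteness $N$. For deep networks, we prove that the first rate is optimal jointly in $N,n,L,s$. We then show that the FGSM surrogate behaves differently: its sharp rate at moderate depth is $\sqrt{NnL\log N/s}$. The upper bound needs only a bounded loss and extends to projected gradient attacks. The lower bound shows that a logarithmic factor is missing from the earlier statement.

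## 1 Introduction

A deep unfolding network (DUN) runs an optimization algorithm for a fixed number of steps and learns some of its parameters from data [10]. In compressed sensing (CS), the task is to estimate $x\in\mathbb R^n$ from $y=Ax+e\in\mathbb R^m$, where $m<n$. The network ADMM-DAD [2] unfolds $L$ steps of the alternating direction method of multipliers (ADMM) for

$$F(x)=\tfrac12\|Ax-y\|_2^2+\lambda\|Wx\|_1, \tag{$*$}$$

and learns the sparsifier $W\in\mathbb R^{N\times n}$. When an adversary can modify $y$, one needs to know whether robustness on the training set carries over to new data.

Kouni [1] initiated the study of this problem for DUNs. That paper defines the adversarial error through a maximum over perturbations and then replaces the maximizer by FGSM. Its main theorem gives a rate of roughly $\sqrt{NnL/s}$. It leaves open both stronger attacks and tightness with respect to overparameterization.

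**Our contributions in the context of related work.** We ask:

$$\textit{How much do depth and overcompleteness cost in adversarial generalization?}\tag{$\star$}$$

- For the worst-case attack, we replace $L$ by $\log L$. We also give a bound in which $N$ does not appear.
- For FGSM and projected gradient descent (PGD), we give a bound that requires no frame bounds and no lower bound on gradients.
- We prove matching lower bounds for the worst-case attack and for FGSM, using well-conditioned sparsifiers.

> **Theorem (cf. Theorems 1–3).** At attack level $\varepsilon$, the worst-case adversarial generalization error of ADMM-DAD is at most of order
> $$s^{-1/2}\min\Big\{\sqrt{Nn\log(2L(1+\varepsilon))},\ \widetilde O\big((1+\varepsilon)nL^3\big)\Big\}.$$
> For fixed small $\varepsilon$, the first term is attained when $\mathrm{poly}(N)\le L\le 2^n$. Neither term bounds the error of the FGSM surrogate, which can be of order $\sqrt{NnL\log(N/L)/s}$.

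## 2 Related work

**Generalization of DUNs.** Without attacks, Kouni and Panagakis [3] give a $\sqrt{NnL/s}$ bound for ADMM-DAD. Behboodi, Rauhut and Schnoor [4, 5] obtain logarithmic dependence on depth for unfolded ISTA; see also the survey [6]. They combine nonexpansive layers with a cover of the parameter set, and our first upper bound follows their strategy. The nonexpansiveness we use comes from the classical identification of ADMM with Douglas–Rachford splitting [11]. Norm-based bounds for other ISTA and ADMM networks appear in [7]. We know of no earlier $N$-free bound, or matching lower bound, for ADMM-DAD, even without attacks.

**Adversarial generalization.** Xiao et al. [8, 9] handle the inner maximum with covers that are valid for all perturbed inputs, and we do the same. Their bounds concern feedforward networks and involve products of layer norms. Farnia, Zhang and Tse [12] analyze FGSM [13] and PGD [14] for smooth activations. Soft thresholding is not smooth, and this turns out to change the rate.

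**Compression and capacity.** Our $N$-free bound is a compression argument in the spirit of [15, 16]. It uses importance sampling of rows [17] and chaining in the style of Rudelson and Vershynin [18]. For gradient attacks we count sign patterns as in [19, 20]. Both lower bounds use bit extraction [20]. One also uses the familiar device of encoding a circuit in a linear program with decreasing weights. The new work in the lower bounds is to realize these computations inside ADMM, where a single matrix determines every layer.

**Table 1.** Generalization error of ADMM-DAD multiplied by $\sqrt s$, with other parameters fixed.

| Attack | Earlier bound | Our upper bound | Our lower bound (ranges in Theorem 3) |
|---|---|---|---|
| None | $\sqrt{NnL}$ [3] | $\min\{\sqrt{Nn\log L},\widetilde O(nL^3)\}$ | $\sqrt{Nn\log L}$ |
| Worst case | treated through FGSM [1] | $\min\{\sqrt{Nn\log L},\widetilde O(nL^3)\}$ | $\sqrt{Nn\log L}$ |
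| FGSM | $\sqrt{NnL}$ [1]; see Remark 5 | $\sqrt{NnL\log(NL)}$ | $\sqrt{NnL\log(N/L)}$ |
| $T$-step PGD | open in [1] | $T\sqrt{NnL\log(NLT)}$ | $\sqrt{Nn\log L}$ |

## 3 Background and problem formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $B_2^n$ for the Euclidean unit ball, and $[d]=\{1,\dots,d\}$. The symbols $C,\lesssim,\gtrsim,\asymp$ involve only absolute constants. Covering numbers are denoted by $\mathcal N$, and centers may lie outside the covered set. Let

$$\mathrm{cl}_\tau(t)=\max\{-\tau,\min\{\tau,t\}\},\qquad \mathcal S_\tau=\mathrm{id}-\mathrm{cl}_\tau,\qquad R_\tau=\mathrm{id}-2\,\mathrm{cl}_\tau .$$

These maps are 1-Lipschitz and vanish at $0$. They act on vectors coordinatewise, possibly with a vector $\tau$ of thresholds.

**The network.** Fix $A\in\mathbb R^{m\times n}$, $\lambda,\rho>0$, $L\ge1$ and $m<n\le N$. Suppose that $Q=Q_W=A^TA+\rho W^TW$ is invertible. Starting from $\theta^0=0$, set

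$$\begin{aligned}z^k&=\mathcal S_{\lambda/\rho}(\theta^k),& v^k&=\mathrm{cl}_{\lambda/\rho}(\theta^k),\\ x^{k+1}&=Q^{-1}\big(A^Ty+\rho W^T(z^k-v^k)\big),\qquad& \theta^{k+1}&=v^k+Wx^{k+1}.\end{aligned}\tag{1}$$

The decoder is $h_W(y)=x^{L+1}$. This is the final decoder of [1], whose $k$th layer outputs $[v^k;z^k]$. As in [1], the Jacobian $J_W(y)$ is computed by the chain rule with $\mathcal S_\tau'(t)=\mathbf 1_{|t|>\tau}$.

**Adversarial learning and generalization.** The worst-case loss is

$$\ell^{\max}_W(x,y)=\max_{\|\delta\|\le\varepsilon}\|h_W(y+\delta)-x\|^2 .$$

PGD with a fixed step size $\eta$ starts at $\delta_0=0$ and iterates

$$g_t=2J_W(y+\delta_t)^T\big(h_W(y+\delta_t)-x\big),\qquad \delta_{t+1}=\Pi_\varepsilon\big(\delta_t+\eta g_t/\|g_t\|\big).$$

Here $\Pi_\varepsilon$ projects onto $\varepsilon B_2^m$, and $0/0=0$. The loss after $T$ steps is $\ell^{\mathrm{PGD}}_W=\|h_W(y+\delta_T)-x\|^2$. The case $T=1$, $\eta=\varepsilon$ is the loss $\ell_W^{\mathrm{FGSM}}$ of [1].

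For a class $\mathcal W$ of sparsifiers and $s$ i.i.d. samples $(x_i,y_i)\sim\mathcal D$, put

$$\mathrm{GE}^{\bullet}=\sup_{W\in\mathcal W}\Big|\frac1s\sum_{i=1}^s\ell_W^{\bullet}(x_i,y_i)-\mathbb E\,\ell_W^{\bullet}(x,y)\Big|,\qquad \bullet\in\{\max,\mathrm{FGSM},\mathrm{PGD}\},$$

with the usual measurability conventions.

**Assumptions.**

**(a)** Almost surely, the loss under consideration is at most $B^2$ for all $W\in\mathcal W$.

**(b)** Almost surely $\|y\|\le B_y$, and $Q_W\succeq\mu I$ for all $W\in\mathcal W$, where $\mu>0$.

Both hold in the setting of [1], with $B=B_{\rm in}+B_{\rm out}$ and $\mu=\rho\alpha$, where $\alpha$ is the lower frame bound used there. We do not need its upper frame bound $\beta$, its gradient lower bound $\kappa$, or its implicit condition $\alpha>\rho\|A\|^2$. We abbreviate

$$Y=B_y+\varepsilon,\qquad \Gamma=1+\frac{Y}{B\sqrt\mu}.$$

## 4 Main results

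The next three theorems answer $(\star)$. Their proofs are in Appendix C.

> **Theorem 1 (Worst-case attacks).** Under (a) and (b), with probability at least $1-\zeta$,
> $$\mathrm{GE}^{\max}\lesssim\frac{B^2}{\sqrt s}\left(\min\Big\{\sqrt{Nn\log(2L\Gamma)},\ \Gamma nL^3\log^3(2nL\Gamma s)\Big\}+\sqrt{\log(1/\zeta)}\right).$$

> **Theorem 2 (Gradient attacks).** Under (a) alone, for all $\varepsilon,\eta$ and $T\ge1$, with probability at least $1-\zeta$,
> $$\mathrm{GE}^{\mathrm{PGD}}\lesssim\frac{B^2}{\sqrt s}\left(T\sqrt{NnL\log(2NLT)}+\sqrt{\log(1/\zeta)}\right).$$
> The case $T=1$ covers FGSM.

> **Theorem 3 (Lower bounds).** There is an absolute constant $C_0$ with the following property. Let $N\ge3n$, $m=\lfloor n/2\rfloor$, $A=[I_m\,|\,0]$ and $\rho=1$. In each case below there are $\lambda>0$, a distribution $\mathcal D$ and a finite class $\mathcal W$ that satisfy (a) and (b) with $B=3$ and $B_y=\mu=2$, and for which the stated bound holds for every $s$.
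>
> **(i)** If $N^{C_0}\le L\le2^n$ and $0\le\varepsilon\le1/20$, then for each of the three losses
> $$\mathbb E\,\mathrm{GE}^{\bullet}\gtrsim\min\big\{1,\sqrt{Nn\log L/s}\big\}.$$
> The observations are noiseless, and $2I\preceq W^TW\preceq6I$ on $\mathcal W$.
>
> **(ii)** If $4\le L\le n/C_0$ and $0<\varepsilon\le1$, then
> $$\mathbb E\,\mathrm{GE}^{\mathrm{FGSM}}\gtrsim\varepsilon\min\big\{1,\sqrt{NnL\log(N/L)/s}\big\}.$$
> The noise has norm $\sqrt2$, every $W\in\mathcal W$ satisfies $W^TW=2I$, and every gradient normalized by FGSM has norm at least $1$.

**Corollary 4 (Growth rates).** Fix $B=3$, $B_y=\mu=2$ and $\varepsilon=1/20$, and let $N\ge3n$. Take suprema over all $A,\lambda,\rho,\mathcal D,\mathcal W$ satisfying (a) and (b). Then

$$\begin{aligned}\sup\mathbb E\,\mathrm{GE}^{\max}&\asymp\min\{1,\sqrt{Nn\log L/s}\}&&\text{if } N^{C_0}\le L\le 2^n,\\ \sup\mathbb E\,\mathrm{GE}^{\mathrm{FGSM}}&\asymp\min\{1,\sqrt{NnL\log N/s}\}&&\text{if } 4\le L\le\min\{n/C_0,\sqrt N\}.\end{aligned}$$

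**Significance of Theorems 1–3.** The worst-case loss dominates the loss under every attack of level $\varepsilon$. Theorem 1 therefore bounds the test error under all such attacks by the worst-case training error plus the displayed term. At fixed depth, that term stays bounded as $N\to\infty$. The growth in $N$ becomes unavoidable once the depth is a sufficiently large power of $N$. For the FGSM surrogate, it is unavoidable already with four layers.

**Remark 5 (The FGSM bound of [1]).** Theorem 3 of [1] rests on Lipschitz continuity in $W$ of the FGSM-attacked decoder. The proof of that property, in Appendix C.2.4 there, gives both networks the same activation pattern. However, $J_W$ jumps when a pre-activation crosses the threshold.

Our Theorem 3(ii) shows that this affects the conclusion. Take $N=3n$, $L=\lfloor\sqrt n\rfloor$, $s=n^3$ and $\varepsilon=1$. The constants of [1] are then $\alpha=\beta=2$ and $\rho=\|A\|=\kappa=1$, so its bound is $O(\sqrt{Nn(L+\log s)/s})=O(n^{-1/4})$. The actual error is $\gtrsim n^{-1/4}\sqrt{\log n}$. In this comparison we read $\alpha$ and $\kappa$ as bounds over the class on which the supremum is taken, with $\kappa$ bounding the gradient that FGSM normalizes.

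**The path to Theorem 1.** We place ADMM-DAD in a slightly larger family. A *normalized network of width $K\ge n$* has parameters

$$G\in\mathbb R^{K\times n},\quad H\in\mathbb R^{m\times n},\quad V\in\mathbb R^{n\times n},\quad \tau\in[0,\infty)^K,$$

with $\|G\|^2\le1+1/L$ and $\|H\|,\|V\|\le1$. Starting from $\theta^0=0$, it computes

$$\bar x^{k+1}=H^Ty+G^TR_\tau(\theta^k),\qquad \theta^{k+1}=\mathrm{cl}_\tau(\theta^k)+G\bar x^{k+1},\qquad f(y)=V\bar x^{L+1}.\tag{2}$$

For decoders, $\|f\|_\infty$ means $\sup_{\|y\|\le Y}\|f(y)\|$.

**Proposition 6 (Normal form and bounded outputs).** If $Q_W\succeq\mu I$, then $\sqrt\mu\,h_W$ is a normalized network of width $N$. Its thresholds all equal $\lambda/\sqrt\rho$, and it satisfies $H^TH+G^TG=I$ and $\|\bar x^k\|\le\sqrt k\,\|y\|$.

**Proposition 7 (Lipschitz continuity in the parameters).** Let $f,f'$ be normalized networks of equal width. If their matrices $G,H,V$ each differ by at most $t$ in spectral norm, and $\|\tau-\tau'\|\le tY$, then $\|f-f'\|_\infty\le52L^2tY$.

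This constant is polynomial in $L$, whereas those of [1, 3] are exponential. The next result removes $N$.

**Proposition 8 (Uniform compression).** If $Q_W\succeq\mu I$ and $0<t\le1$, there is a normalized network $f$ of width $K=\lceil CnL^6t^{-2}\log^3(2nL/t)\rceil$ such that $\|\sqrt\mu\,h_W-f\|_\infty\le tY$.

**Why does uniformity matter?** The adversary chooses $\delta$ after seeing $W$, so an approximation on the sample alone would not control the loss. Proposition 8 uses one set of rows for all inputs and all layers.

**Proposition 9 (Covering numbers).** Under (b), for $0<t\le1$,

$$\log\mathcal N\big(\{\sqrt\mu\,h_W:W\in\mathcal W\},\|\cdot\|_\infty,tY\big)\lesssim\min\big\{Nn\log(2L/t),\ n^2L^6t^{-2}\log^4(2nL/t)\big\}.$$

Dudley's integral then gives Theorem 1.

**The path to Theorem 3.** Both constructions store about $Nn$ numbers in $W$ and let the observation select one digit of one number. In (i), the digit is a coordinate of every near-minimizer of $(*)$, and $L$ iterations resolve about $\log L$ digits per number. In (ii), ADMM exactly simulates a feedforward network that handles about $\log(N/L)$ digits per layer. The resulting signal is tiny, but it decides whether one unit is saturated. This changes the FGSM direction by a constant angle.

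## 5 Conclusion and future work

For worst-case attacks, the sample complexity of uniform convergence for ADMM-DAD grows at most logarithmically with depth, and at fixed depth it is bounded independently of overcompleteness. For FGSM, it can grow linearly in both.

Several questions remain. We do not claim that the power $L^3$ in Theorem 1, or the dependence on $T$ in Theorem 2, is optimal. The lower bounds use designed distributions and small $\lambda$, so better rates may hold for particular data or training algorithms. Our results are theoretical, and we report no experiments.

## Appendix A. ADMM-DAD as an averaged iteration

Put $H=AQ^{-1/2}$, $G=\sqrt\rho\,WQ^{-1/2}$ and $\bar x^k=Q^{1/2}x^k$, and multiply $\theta^k,z^k,v^k$ by $\sqrt\rho$. Then (1) becomes the recursion (2), with thresholds $\lambda/\sqrt\rho$ and $H^TH+G^TG=I$.

Since $\mathrm{cl}_\tau=\frac12(\mathrm{id}-R_\tau)$, the layer map of any normalized network is

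$$\Psi(\theta)=\tfrac12\theta+\tfrac12(2GG^T-I)R_\tau(\theta)+GH^Ty.\tag{3}$$

It is $(1+1/L)$-Lipschitz. When $\|G\|\le1$, it is the average of the identity and a nonexpansive map. This yields the following estimate, which is of a standard kind [21].

**Lemma A.1.** Let $\rho=1$, let $W$ be injective, and put $F^*=\min F$. Then

$$F(h_W(y))-F^*\le4\big(F^*/\lambda+\lambda\sqrt N\big)^2/\sqrt L .$$

*Proof.* Choose a minimizer $x^*$ and $v^*\in\lambda\,\partial\|\cdot\|_1(Wx^*)$ with $A^T(Ax^*-y)+W^Tv^*=0$. Then $\theta^*=Wx^*+v^*$ is a fixed point of $\Psi$, and $\|\theta^*\|\le D:=F^*/\lambda+\lambda\sqrt N$. Averagedness gives

$$\|\theta^{k+1}-\theta^*\|^2+\|\theta^{k+1}-\theta^k\|^2\le\|\theta^k-\theta^*\|^2,$$

and the step lengths do not increase.

Write $x=x^{L+1}$ and $r=Wx-z^L=\theta^{L+1}-\theta^L$. It follows that $\|r\|\le D/\sqrt L$ and

$$\|W(x-x^*)\|\le\|r\|+\|\mathcal S_\lambda(\theta^L)-\mathcal S_\lambda(\theta^*)\|\le2D.$$

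By (1), $A^T(Ax-y)=-W^T(v^L+r)$ and $v^L\in\lambda\,\partial\|\cdot\|_1(z^L)$. Convexity therefore gives

$$F^*\ge\tfrac12\|Ax-y\|^2+\lambda\|z^L\|_1+\langle v^L,r\rangle-\langle r,W(x^*-x)\rangle .$$

Hence $F(x)-F^*\le(2\lambda\sqrt N+2D)\|r\|\le4D^2/\sqrt L$. ∎

## Appendix B. Auxiliary theorems

**Theorem B.1 (Uniform deviations [22, Chs. 4–5], [23, §§2.6, 2.14]).** Let $\mathcal L$ be a class of $[0,B^2]$-valued losses with uniform deviation $\mathrm{GE}$. With probability at least $1-\zeta$, we have $\mathrm{GE}\le\mathbb E\,\mathrm{GE}+B^2\sqrt{\log(1/\zeta)/(2s)}$. For every $t_0\in[0,1]$,

$$\mathbb E\,\mathrm{GE}\lesssim B^2\Big(t_0+\frac1{\sqrt s}+\frac1{\sqrt s}\int_{t_0}^1\sqrt{\log\mathcal N(\mathcal L,\|\cdot\|_\infty,B^2t)}\,dt\Big).$$

If $\mathcal L$ has pseudo-dimension at most $d\ge1$, then $\mathbb E\,\mathrm{GE}\lesssim B^2\sqrt{d/s}$.

**Theorem B.2 (Volume bound and dual Sudakov inequality [24]).** A ball of radius $a$ in a $p$-dimensional normed space has a $t$-net of at most $(1+2a/t)^p$ of its own points. For a seminorm $|\cdot|$ on $\mathbb R^n$ and a standard Gaussian vector $g$, we have $\sqrt{\log\mathcal N(B_2^n,|\cdot|,t)}\lesssim\mathbb E|g|/t$.

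**Theorem B.3 (Sample covariance [25, §1.6]).** Let $X_1,\dots,X_K\in\mathbb R^n$ be i.i.d., with $\|X_1\|^2\le n$ and $\|\mathbb EX_1X_1^T\|\le1$. If $K\ge n\log(2n)$, then

$$\mathbb E\Big\|\frac1K\sum_lX_lX_l^T-\mathbb EX_1X_1^T\Big\|\lesssim\sqrt{n\log(2n)/K}.$$

**Theorem B.4 (Warren's bound; see [19]).** A family of $M$ polynomials of degree at most $E\ge1$ in $p$ real variables takes at most $(8eEM)^p$ sign vectors in $\{-,0,+\}^M$.

We also need two elementary lemmas.

**Lemma B.5 (Shattering).** Suppose there are $d\ge2$ data points, numbers $a$ and $\gamma>0$, and sparsifiers $W_\sigma$ for $\sigma\in\{0,1\}^d$, with the following property. The loss of $W_\sigma$ at point $i$ is at most $a$ if $\sigma_i=0$, and at least $a+\gamma$ if $\sigma_i=1$. Then, for the uniform distribution on these points, $\mathbb E\,\mathrm{GE}\gtrsim\gamma\min\{1,\sqrt{d/s}\}$.

*Proof.* Let $\hat p_i$ be the empirical frequencies. Subtracting the signed deviations for $\sigma_i=\mathbf 1_{\hat p_i<1/d}$ and for its complement gives $2\,\mathrm{GE}\ge\gamma\sum_i|\hat p_i-1/d|$. The variable $X=s(\hat p_i-1/d)$ has variance $u\in[s/(2d),s/d]$ and fourth moment at most $u+3u^2$. By Hölder's inequality, $\mathbb E|X|\ge u/\sqrt{1+3u}$. Sum over $i$. ∎

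**Lemma B.6 (Ordered potentials).** Let $q=(q_1,\dots,q_D)$ be split into blocks, and fix $q^*$. Suppose that $\varphi_k(q_1,\dots,q_k)$ is $\Lambda_k$-Lipschitz in $q_{<k}$ for the $\ell_1$-norm, with $\Lambda_k\ge1$, and that

$$\varphi_k(q^*_{<k},q_k)\ge\varphi_k(q^*_{\le k})+\|q_k-q_k^*\|_1\quad\text{for all }q_k.\tag{4}$$

If $\eta_1>0$ and $\eta_k=\eta_{k-1}/(3\Lambda_k)$, then $\sum_k\eta_k(\varphi_k(q)-\varphi_k(q^*))\ge\frac12\eta_D\|q-q^*\|_1$.

*Proof.* The left side is at least $\sum_k(\eta_k-\sum_{l>k}\eta_l\Lambda_l)\|q_k-q^*_k\|_1$. Moreover, $\sum_{l>k}\eta_l\Lambda_l\le\frac13\sum_{l\ge k}\eta_l\le\eta_k/2$. ∎

## Appendix C. Proofs of main results

Auxiliary notation is local to each subsection.

### C.1 Proofs of Propositions 6 and 7

*Proposition 6.* Use the normalization of Appendix A with $V=\sqrt\mu\,Q^{-1/2}$. Write $v=v^k$, $z=z^k$ and $\bar x=\bar x^{k+1}$. Then $G^Tv=H^Ty+G^Tz-\bar x$ and $\|\bar x\|^2=\|H\bar x\|^2+\|G\bar x\|^2$. Hence

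$$\begin{aligned}\|\theta^{k+1}\|^2=\|v+G\bar x\|^2&=\|v\|^2+\big(2\langle z,G\bar x\rangle-\|G\bar x\|^2\big)+2\big(\langle y,H\bar x\rangle-\|H\bar x\|^2\big)\\&\le\|v\|^2+\|z\|^2+\tfrac12\|y\|^2\\&\le\|\theta^k\|^2+\tfrac12\|y\|^2,\end{aligned}$$

where the last step uses $\langle v,z\rangle\ge0$. Since $[H;G]$ is an isometry, $\|\bar x^{k+1}\|^2\le\|y\|^2+\|\theta^k\|^2\le(1+k/2)\|y\|^2$. ∎

*Proposition 7.* We have $\sum_{k<L}(1+1/L)^k\le2L$ and $\|\Psi(0)\|\le\sqrt2\,Y$. Thus every normalized network satisfies

$$\|\theta^k\|\le3LY\qquad(k\le L,\ \|y\|\le Y).\tag{5}$$

For $\|\theta\|\le3LY$, formula (3) gives

$$\|\Psi(\theta)-\Psi'(\theta)\|\le2\sqrt2\,t\cdot3LY+\tfrac32\cdot2tY+(1+\sqrt2)tY\le14LtY.$$

Accumulating over the layers gives $\|\theta^L-\theta'^L\|\le28L^2tY$. Now change $V$, $H$, $G$ and $R_\tau(\theta^L)$ in turn in the output. The total change is at most

$$(1+3\sqrt2L)tY+tY+3LtY+\sqrt2(28L^2+2)tY\le52L^2tY.\qquad∎$$

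### C.2 Proof of Proposition 8

**Sampling.** Take the normal form of Proposition 6. Delete the zero rows of $G$, which have no effect. Some rows remain, because $H$ has a nontrivial kernel. For row $g_j$, put $\pi_j=\|g_j\|^2/\|G\|_F^2$.

Let $\Sigma$ have $K$ independent rows, each equal to $e_j^T/\sqrt{K\pi_j}$ with probability $\pi_j$. Then $\mathbb E\Sigma^T\Sigma=I$. Define

$$\tilde G=\Sigma G,\qquad\tilde\tau=\Sigma\tau,\qquad\varrho=\sqrt{n/K}.$$

Since $\|G\|_F^2\le n$, the rows of $\tilde G$ have norm at most $\varrho$. If the constant in $K$ is large enough, Theorem B.3 gives

$$\mathbb E\|\tilde G^T\tilde G-G^TG\|\le1/(4L).\tag{6}$$

Positive homogeneity gives $\Sigma\,\mathrm{cl}_\tau(\theta)=\mathrm{cl}_{\tilde\tau}(\Sigma\theta)$, and likewise for $R$. The original trajectory therefore satisfies

$$\Sigma\theta^{k+1}=\mathrm{cl}_{\tilde\tau}(\Sigma\theta^k)+\tilde G\bar x^{k+1}=\tilde\Psi(\Sigma\theta^k)+\tilde Gr^k.\tag{7}$$

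Here $\tilde\Psi$ is the layer map of $(\tilde G,H,\tilde\tau)$, and $r^k(y)=G^T(I-\Sigma^T\Sigma)R_\tau(\theta^k(y))$.

**Bounding the residuals.** Fix $1\le k\le L$. By symmetrization, with independent signs $\epsilon_l$,

$$\mathbb E\|r^k\|_\infty\le2\,\mathbb E\sup_{u_0\in B_2^n,\ \|y\|\le Y}\ \sum_{l=1}^K\epsilon_l(\tilde Gu_0)_l\,\big(R_{\tilde\tau}(\Sigma\theta^k(y))\big)_l .$$

Condition on $\Sigma$. By the first equality in (7), the last factor has the form $\psi_l((\tilde G\bar x^1)_l,\dots,(\tilde G\bar x^k)_l)$. The function $\psi_l$ does not depend on $y$, vanishes at $0$, and is 1-Lipschitz for the $\ell_1$-norm.

By Proposition 6, $\bar x^i=\sqrt L\,Yu_i$ with $u_i\in B_2^n$. Enlarge the supremum to all $(u_0,\dots,u_k)\in(B_2^n)^{k+1}$, and put $|u|=\|\tilde Gu\|_{\ell_\infty}$. The coefficient vectors of two such tuples are at Euclidean distance at most

$$|u_0-u_0'|\,\|\psi\|+\|\tilde Gu_0'\|\,\|\psi-\psi'\|_{\ell_\infty}\le2L^{3/2}Y\|\tilde G\|\max_{0\le i\le k}|u_i-u_i'|.$$

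For $0<a\le1$, Theorem B.2 gives

$$\log\mathcal N(B_2^n,|\cdot|,\varrho a)\lesssim\min\{n\log(3/a),\ a^{-2}\log(2K)\}.$$

Use the first estimate for $a\le1/n$ and the second for $a>1/n$. The integral of the square root over $(0,1]$ is then $\lesssim\log^{3/2}(2K)$. Covering $k+1$ balls multiplies the entropy by at most $L+1$. Dudley's inequality for Rademacher processes, together with $\mathbb E\|\tilde G\|\le2$, yields

$$\mathbb E\|r^k\|_\infty\lesssim L^2Y\varrho\log^{3/2}(2K).$$

**Propagating the residuals.** By this estimate, (6) and Markov's inequality, some realization of $\Sigma$ satisfies both

$$\|\tilde G\|^2\le1+1/L\qquad\text{and}\qquad\sum_{k\le L}\|r^k\|_\infty\lesssim L^3Y\varrho\log^{3/2}(2K).$$

Let $f$ be the normalized network $(\tilde G,H,V,\tilde\tau)$, with states $\tilde\theta^k$. Since $\tilde\Psi$ is $(1+1/L)$-Lipschitz, (7) gives $\|\Sigma\theta^L-\tilde\theta^L\|\le e\sqrt2\sum_{k<L}\|r^k\|_\infty$. Also,

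$$\bar x^{L+1}=H^Ty+\tilde G^TR_{\tilde\tau}(\Sigma\theta^L)+r^L.$$

Therefore $\|\sqrt\mu\,h_W-f\|_\infty\le6\sum_{k\le L}\|r^k\|_\infty$. This is at most $tY$ when the constant in $K$ is large enough. ∎

### C.3 Proofs of Proposition 9 and Theorem 1

For width $K\ge n$, the matrices $G,H,V$ range over spectral-norm balls of radius at most $\sqrt2$ and total dimension at most $3Kn$. Cover them at scale $t/(52L^2)$. For fixed thresholds, Proposition 7 gives a $tY$-cover of logarithmic size $\lesssim Kn\log(2L/t)$. Taking $K=N$ proves the first estimate of Proposition 9.

If the thresholds vary, (5) allows us to truncate them at $3LY$ without changing the network on $\|y\|\le Y$. A grid of spacing $tY/(52L^2\sqrt K)$ then adds $\lesssim K\log(2LK/t)$ to the entropy. Apply this cover and Proposition 8, each at accuracy $t/2$, to obtain the second estimate. ∎

For Theorem 1, observe that $\max_{\|\delta\|\le\varepsilon}\|h(y+\delta)-x\|$ is 1-Lipschitz in $h$ for $\|\cdot\|_\infty$. Its square, truncated at $B^2$, is therefore $2B$-Lipschitz. By (a), truncation does not alter the losses of $\mathcal W$. A cover from Proposition 9 at scale $tY/(2\Gamma)$ thus gives a cover of the losses at scale $B^2t$.

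Apply Theorem B.1. The first entropy estimate, with $t_0=0$, gives

$$\mathbb E\,\mathrm{GE}^{\max}\lesssim B^2\sqrt{Nn\log(2L\Gamma)/s}.$$

The second, with $t_0=s^{-1/2}$, gives

$$\mathbb E\,\mathrm{GE}^{\max}\lesssim\frac{B^2}{\sqrt s}\Big(1+\Gamma nL^3\int_{s^{-1/2}}^1\log^2(4nL\Gamma/t)\,\frac{dt}t\Big)\lesssim\frac{B^2\Gamma nL^3\log^3(2nL\Gamma s)}{\sqrt s}.$$

The concentration statement in Theorem B.1 completes the proof. ∎

### C.4 Proof of Theorem 2

Treat the entries of $W$ and $Q^{-1}$ as independent parameters $\omega\in\mathbb R^p$, where $p\le2Nn$. This only enlarges the class. Suppose that $d$ data points are pseudo-shattered with levels $a_1,\dots,a_d$.

**Rounds.** For one point, computing the sign of $\ell^{\rm PGD}-a_i$ takes at most $M_0=(T+1)(L+2)$ rounds of sign tests:

- Each of the $T+1$ forward passes takes $L$ rounds, each testing the $2N$ numbers $\theta_j^k\pm\lambda/\rho$.
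- Each attack step takes two rounds, which test whether the gradient vanishes and whether the projection is active.
- One final round compares the loss with $a_i$.

For a fixed activation pattern, the pre-activations, the output and the gradient are affine in the network input. Their coefficients are polynomials in $\omega$ of degree $O(L)$. Each attack step therefore adds $O(L)$ to the degree of $\delta_t$ and introduces at most two reciprocal norms.

Consequently, once the outcomes of earlier rounds are fixed, each tested quantity is a polynomial of degree at most $D=CLT$ in $\omega$ and at most $2T$ numbers $r_j=\pi_j^{-1/2}$. Here $\pi_j$ is a polynomial of degree at most $D$ in $(\omega,r_1,\dots,r_{j-1})$, and it is positive whenever those outcomes occur.

**Eliminating the roots.** Let $P$ have degree at most $E\ge1$ in $(\omega,r_1,\dots,r_j)$. Using $r_j^2=1/\pi_j$, write $\pi_j^EP=P_0+P_1r_j$, where $P_0,P_1$ are free of $r_j$ and have degree at most $2ED$. The sign of $P$ is determined by the signs of

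$$P_0,\qquad P_1,\qquad P_0^2\pi_j-P_1^2,$$

which have degree at most $5ED$. Repeating this, each test is determined by the signs of at most $9^T$ polynomials in $\omega$ of degree at most $E_0=(5D)^{2T+1}$.

**Counting.** Partition $\mathbb R^p$ according to all outcomes so far, for all $d$ points. By Theorem B.4, one further round splits each cell into at most $(16eE_0N9^Td)^p$ cells. Hence $2^d\le(16eE_0N9^Td)^{pM_0}$, which implies

$$d\lesssim pM_0\log(pM_0E_0N9^T)\lesssim NnLT^2\log(2NLT).$$

Theorem B.1 gives the claim. ∎

### C.5 Proof of Theorem 3(i)

Taking $C_0$ large forces $n$ and $N$ to be large. Put

$$\lambda=1/N,\qquad d=\lfloor n/20\rfloor,\qquad J=\lfloor N/100\rfloor,\qquad K=\lfloor(\log_2L)/100\rfloor\le n/100.$$

**Step 1: the data.** Choose unit vectors $\gamma_1,\dots,\gamma_J\in\mathbb R^d$ with pairwise inner products at most $1/4$. Normalized random sign vectors fail with probability at most $J^2e^{-d/32}$, which is less than $1$ because $J\le2^{n/C_0}$. For $(j,i,t)\in[J]\times[d]\times[K]$, take the data point

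$$y=(1,\gamma_j,e_i,e_t,0)\in\mathbb R^m,\qquad x=A^Ty,$$

where $e_i\in\mathbb R^d$ and $e_t\in\mathbb R^K$. Then $\|y\|=2$. Given bits $\sigma_{jit}$, define $a_j\in[0,1]^d$ by $a_{ji}=\sum_{t}2\sigma_{jit}3^{-t}$.

**Step 2: a circuit made of absolute values.** Denote the first $m$ coordinates of the optimization variable by $p=(c,p',p'',\dots)$, where $p'\in\mathbb R^d$ and $p''\in\mathbb R^{d+K}$. The other $n-m$ coordinates store circuit variables $q$. The output variable $o$ is stored unscaled, and every other variable is stored divided by $nJ$.

We list potentials, each a sum of absolute values of linear forms in $(p,q)$. They do not depend on the data point. We check that, for any fixed $p$ with $\|p-y\|\le1/10$, they satisfy (4) with the stated targets $q^*$. Note that $0.9\le c\le1.1$.

For a scalar variable $w$, the potential $|w-u|$ has target $u$. The potential $|w|+|w-c|+|w-u|$ has target $\mathrm{med}(0,c,u)$.

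*Stage 1.* Apply the median potential with $u=3p''_l-c$ to each coordinate of $p''$. This defines variables $(\hat e,\hat f)$ with targets $(ce_i,ce_t)$. Give each unused variable $w$ the potential $|w|$.

Also introduce a variable $\hat\jmath$, with potential

$$(J+1)|\hat\jmath|+\sum_{l=1}^J\big(|\hat\jmath-lc|+l|\hat\jmath-u_l|+l|\hat\jmath-2Jc|\big),\qquad u_l=10J(\gamma_l^Tp'-c/2).$$

We have $u_j\ge3.5J>2Jc$, while $u_l<0$ for $l\ne j$. The slope immediately to the right of $jc$ is therefore $(J+1)+(2j-J)-2j=1$, and the slope immediately to the left is $-1$. By convexity, (4) holds with target $jc$.

*Stage 2.* Introduce $w_1$, with potential

$$\sum_{l=1}^J\max\big\{|w_1-a_l^T\hat e|,\ |\hat\jmath-lc|\big\}.$$

This uses $2J$ absolute values, since $\max\{|u|,|u'|\}=\frac12(|u+u'|+|u-u'|)$. At the earlier targets, the $j$th term is $|w_1-ca_{ji}|$. Every other term is also minimized at $ca_{ji}$, because $|a_{ji}-a_{li}|\le1\le|j-l|$. So the target is $ca_{ji}$, and we may take $\Lambda_2=J$.

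*Remaining stages.* For $k=1,\dots,K$, use three stages to impose

$$b_k=\mathrm{med}(0,c,3w_k-c),\qquad w_{k+1}=3w_k-2b_k,\qquad o_k=\mathrm{med}(0,c,b_k+\hat f_k-c).$$

A last stage imposes $o=\sum_ko_k$. Each of these stages has $\Lambda=3$. The ternary expansion of $a_{ji}$ gives the targets $b_k^*=c\sigma_{jik}$ and $o^*=c\sigma_{jit}$. All targets lie in $[0,Jc]$.

**Step 3: the sparsifier.** Weight the $D=3K+3$ stages as in Lemma B.6, and take the weighted linear forms as rows of $W_\sigma$. Before weighting, all coefficients are bounded by a fixed power of $N$. Thus $\eta_1=N^{-C_1}$, with $C_1$ absolute, makes the Frobenius norm of these rows at most $1$. Since $9^{3K}\le L^{1/10}$,

$$\eta_D\ge N^{-C_1-1}L^{-1/10}.$$

Append the following rows:

- $\sqrt2\,p_l$ for $l\le m$;
- $o+c$ and $o-c$;
- $x_l+c/n$ and $x_l-c/n$ for every other stored coordinate $x_l$, $l>m$.

Their Gram matrix is diagonal with entries in $[2,5]$, so $2I\preceq W_\sigma^TW_\sigma\preceq6I$. For fixed $p$, their contribution to $\|W_\sigma x\|_1$ is minimized at $q^*$, by the same identity for the maximum.

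The total number of rows is at most $2n+5J+3d+10K+4\le N$. Fill the rest with zeros. Lemma B.6 now gives

$$\|W_\sigma(p,q)\|_1-\|W_\sigma(p,q^*)\|_1\ge\tfrac12\eta_D\|q-q^*\|_1\qquad\text{whenever }\|p-y\|\le\tfrac1{10},\tag{8}$$

where $(p,q)$ stands for the corresponding stored vector.

**Step 4: the output of ADMM.** Fix any $\|\delta\|\le1/20$, and let $F$ be the objective $(*)$ for the observation $y+\delta$. Evaluating at $A^T(y+\delta)$ gives $F^*\lesssim\lambda\sqrt N=N^{-1/2}$. Write $h_{W_\sigma}(y+\delta)=(p,q)$. Lemma A.1 gives

$$F(p,q)-F^*\lesssim N/\sqrt L.$$

Since $\frac12\|p-y-\delta\|^2\le F(p,q)$, we obtain $\|p-y\|\le1/10$ for large $C_0$. Since $F(p,q^*)\ge F^*$, inequality (8) then yields

$$\|q-q^*\|_1\le CN^{C_1+3}L^{-2/5}\le1/100.$$

The stored targets other than $o^*$ have total norm at most $1.1/\sqrt n$. Hence $\|h_{W_\sigma}(y+\delta)-x\|$ is at most $0.2$ if $\sigma_{jit}=0$, and lies in $[0.89,1.3]$ if $\sigma_{jit}=1$.

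This holds for every admissible $\delta$. Lemma B.5 therefore applies to each of the three losses, with gap $1/2$ and $JdK\asymp Nn\log L$ points. ∎

### C.6 Proof of Theorem 3(ii)

Write $\mathrm{cl}=\mathrm{cl}_1$. Put $d=\lfloor n/8\rfloor$ and $J=\lfloor N/100\rfloor$. Let $K$ be the largest integer with $L4^{K+1}\le N/20$. For large $C_0$, we have $K\ge1$ and $K\asymp\log(N/L)$.

**Step 1: a feedforward network.** A *table* consists of numbers $a_{ji}\in[0,1)$, for $j\in[J]$ and $i\in[d]$, each with $K(L-3)$ binary digits. The inputs are

$$\phi_1=(1,e_i,j,\ell,\iota)\in\mathbb R^{d+4},\qquad i\in[d],\ j\in[J],\ \ell\in[L-3],\ \iota\in[K].$$

We construct layers

$$\phi_{k+1}=\sum_{(u,r)\in\mathcal G_k}u\,\mathrm{cl}(r^T\phi_k),\qquad k=1,\dots,L-1,$$

such that $\phi_L\in\{0,1\}$ is digit number $(\ell-1)K+\iota$ of $a_{ji}$. We call each pair $(u,r)$ a gate.

There are finitely many tables and inputs, and a constant coordinate is available. This gives three operations:

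- One rescaled gate copies a coordinate.
- For $a\in[0,1]$ and an integer $t$, two gates compute $\mathrm{cl}(a+2t)-\mathrm{cl}(2t)=a\mathbf 1_{t=0}$.
- A function of one coordinate that is affine on each of $M$ intervals needs at most $2M+1$ gates. To see this, interpolate it continuously on the finite set of relevant values, and use one gate per linear piece and one for the constant.

The first layer computes

$$a_{ji}=\sum_{l=1}^J\big[\mathrm{cl}(a_l^Te_i+2(j-l))-\mathrm{cl}(2(j-l))\big]$$

and outputs $(1,\iota+a_{ji},\ell,0,0)$. Each of the other $L-2$ layers performs

$$(1,\ \iota+a,\ \ell,\ b,\ o)\mapsto\big(1,\ \iota+\mathrm{frac}(2^Ka),\ \ell-1,\ \mathrm{digit}_\iota(a),\ o+b\mathbf 1_{\ell=0}\big),$$

and the last layer keeps only the final coordinate. The required digit is in the fourth coordinate when the counter reaches zero, and the next layer adds it to $o$.

The second and fourth outputs are functions of $\iota+a$ that are affine on $K2^K$ dyadic intervals. Each of these layers therefore uses at most $4K2^K+7\le4^{K+1}$ gates. There are at most $0.08N$ gates in total, and their number in each layer does not depend on the table.

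**Step 2: the sparsifier.** Among the first $m$ coordinates, reserve scalars $c_0,\dots,c_L$ and a block $\chi_1$ of the size of $\phi_1$. Among the other coordinates, reserve blocks $\chi_2,\dots,\chi_L$ of the sizes of $\phi_2,\dots,\phi_L$. These fit because $L\le n/C_0$. Let $\mathbf e_0,\mathbf e_L\in\mathbb R^n$ be the coordinate vectors of $c_0,c_L$.

Let $\xi>0$ be small. For each gate $(u,r)\in\mathcal G_k$, include three *rows of layer $k$*, written as linear forms:

$$\xi(c_k+r^T\chi_k-u^T\chi_{k+1}),\qquad\xi(c_k-r^T\chi_k+u^T\chi_{k+1}),\qquad\xi(r^T\chi_k+u^T\chi_{k+1}).$$

The two rows of layer $L$ are $c_L\pm\xi\chi_L$. Call the matrix of all these rows $W_0$.

For small $\xi$, the matrix $I-\mathbf e_0\mathbf e_0^T-\frac12W_0^TW_0$ is positive semidefinite and annihilates $\mathbf e_0$ and $\mathbf e_L$. Write it as $\sum_{l=1}^nw_lw_l^T$, and append the $2n$ *padding rows* $n^{-1/2}c_0\pm w_l^Tx$. There are now at most $0.24N+2+2n\le N$ rows. Fill the rest with zeros. The resulting matrix satisfies $W^TW=2I$.

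Set $x^0=0$ and $v^{-1}=0$. Since $z^t-v^t=Wx^t+v^{t-1}-2v^t$, recursion (1) becomes

$$(A^TA+2I)x^{t+1}=A^Ty+2x^t-W^T(2v^t-v^{t-1}).\tag{9}$$

The entries of $v^t$ are bounded by $\lambda$. Hence, uniformly in $y$,

$$x^t=\big(1-(2/3)^t\big)A^Ty+O_{N,L}(\lambda)\qquad(t\le L+1).\tag{10}$$

**Step 3: the observations.** For now take $\lambda=1$, and put $b_k=\xi^{2k-1}$. For each input $\phi_1$ we define an observation $\bar y$, independent of the table. Set $\bar y_{\chi_1}=3\phi_1$, and set unused coordinates to zero.

Suppose that $\nu_k$ rows of layer $k$ contain $c_k$, with coefficient $\xi_k$. Thus $\xi_k=\xi$ for $k<L$, while $\xi_L=1$ and $\nu_L=2$. Consider the scalar *reference system*, started from zero:

$$3\bar c_k^{\,t+1}=\bar y_{c_k}+2\bar c_k^{\,t}-\nu_k\xi_k(2\bar v_k^t-\bar v_k^{t-1}),\qquad\bar\theta_k^{t+1}=\bar v_k^t+\xi_k\bar c_k^{\,t+1},\qquad\bar v_k^t=\mathrm{cl}(\bar\theta_k^t).$$

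The value $\bar\theta_k^k$ is continuous in $\bar y_{c_k}$, vanishes at zero, and tends to $+\infty$ with $\bar y_{c_k}$. For $1\le k<L$, choose $\bar y_{c_k}$ so that $\bar\theta_k^k=1-b_k$.

For $k=L$, as long as no clipping has occurred, the solution is

$$\bar c_L^{\,t}=3^{-t}\bar y_{c_L},\qquad\bar\theta_L^t=\tfrac12(1-3^{-t})\bar y_{c_L}.\tag{11}$$

Choose $\bar y_{c_L}=(2-b_L)/(1-3^{-L})$. Then $\bar\theta_L^L=1-b_L/2$, and no clipping occurs up to time $L$.

Finally, choose $\bar y_{c_0}$ so large that all padding rows have pre-activation greater than $1$ at times $1,\dots,L$, for all tables and inputs. This is possible by (10), because $w_l\perp\mathbf e_0$. The padding rows then contribute to $W^Tv^t$ only in coordinate $c_0$.

**Step 4: exact simulation.** We claim that, for $1\le t\le L$,

$$\chi_t^t=\xi^{2t-2}\phi_t,\qquad\chi_k^t=0\ \ (k>t),\qquad c_k^t=\bar c_k^{\,t}\ \ (k\ge t).\tag{12}$$

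For $t=1$, this follows from $x^1=A^T\bar y/3$. Suppose it holds up to time $t<L$.

At any time $t'\le t$, consider a layer $k>t'$. Its rows containing $c_k$ have $v$-value $\bar v_k^{t'}$, and its other rows have $v$-value zero. Because the signs are paired, this layer contributes to $W^Tv^{t'}$ only in coordinate $c_k$, exactly as in the reference system. By (9), the second and third assertions of (12) hold at time $t+1$.

For the first assertion, consider a gate $(u,r)\in\mathcal G_t$ and put $g=r^T\phi_t$. At time $t$, its three pre-activations are $1-b_t+b_tg$, $1-b_t-b_tg$ and $b_tg$. For small $\xi$ we have $b_t\le1$ and $b_t|g|\le1$, so

$$\mathrm{cl}(1-b_t+b_tg)-\mathrm{cl}(1-b_t-b_tg)-\mathrm{cl}(b_tg)=b_t\,\mathrm{cl}(g).$$

The $\chi_{t+1}$-block of $W^Tv^t$ is therefore $-\xi b_t\phi_{t+1}$, while that of $W^Tv^{t-1}$ is zero. This block lies in $\ker A$, so (9) gives $\chi_{t+1}^{t+1}=\xi b_t\phi_{t+1}=\xi^{2t}\phi_{t+1}$. This proves (12).

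In particular, the two rows of layer $L$ are unsaturated before time $L$. At time $L$ their pre-activations are

$$1-b_L/2\pm b_L\phi_L.$$

Neither is saturated if $\phi_L=0$, and exactly one is saturated if $\phi_L=1$.

**Step 5: the Jacobian.** Put $\omega=1-(2/3)^{L+1}\in[0.86,1]$. The padding rows are strictly saturated, so their $v$-values have zero derivative. By (9), the $c_0$-row of $J_W(\bar y)$ is $\omega(A\mathbf e_0)^T$.

For the $c_L$-row, differentiate (9). If $\phi_L=0$, the terms $\pm\xi\chi_L$ cancel in the sum of the two $v$-values of layer $L$. The derivatives then follow the linear system solved in (11), and the row is $3^{-L-1}(A\mathbf e_L)^T$.

If $\phi_L=1$, one of the two $v$-values at time $L$ has derivative zero instead of $\frac12(1-3^{-L})(A\mathbf e_L)^T+O_L(\xi)$. Here we use that all Jacobians in (1) are bounded in terms of $L$ alone, since $W^TW=2I$. By (9), this adds $\frac23$ of the omitted derivative to the row.

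In both cases, the $c_L$-row is $\vartheta(A\mathbf e_L)^T+O_L(\xi)$, where

$$\vartheta=3^{-L-1}\ \text{ if }\phi_L=0,\qquad\vartheta=\tfrac13\ \text{ if }\phi_L=1.$$

**Step 6: the attack.** Now let $\lambda>0$ be small, and take the data points

$$y=\lambda\bar y,\qquad x=A^Ty-\mathbf e_0-\mathbf e_L.$$

The noise $y-Ax$ has norm $\sqrt2$. Scaling both the observation and the threshold by $\lambda$ scales all iterates by $\lambda$ and leaves the Jacobian unchanged.

Below, $o(1)$ denotes an error that can be made arbitrarily small, uniformly over tables and inputs, by choosing first $\xi$ and then $\lambda$ small. We have $h_W(y)-x=\mathbf e_0+\mathbf e_L+o(1)$. The gradient used by FGSM is thus

$$2A(\omega\mathbf e_0+\vartheta\mathbf e_L)+o(1),$$

which has norm at least $1$. By (10), $h_W(y+\delta)-x=\omega A^T\delta+\mathbf e_0+\mathbf e_L+o(1)$ uniformly over $\|\delta\|\le\varepsilon$. All losses are therefore at most $9$, and

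$$\ell_W^{\rm FGSM}(x,y)=2+\omega^2\varepsilon^2+2\omega\varepsilon\,\frac{\omega+\vartheta}{\sqrt{\omega^2+\vartheta^2}}+o(1).$$

If $\phi_L=0$, the fraction is at most $1+\vartheta/\omega\le1.01$. If $\phi_L=1$, then $\vartheta/\omega\in[1/3,1]$, so the fraction is at least $4/\sqrt{10}>1.26$. For sufficiently small $\xi$ and $\lambda$, the losses in the two cases are separated by at least $\varepsilon/3$.

The table prescribes $\phi_L$ arbitrarily on $dJK(L-3)\asymp NnL\log(N/L)$ data points. Lemma B.5 completes the proof. ∎
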